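# A Single Pole Gives the Heavy Tails of SGD with Markovian Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can have a power-law stationary distribution even when the data have moments of all orders. Gürbüzbalaban, Hu, Şimşekli and Zhu (2023) state such a theorem for least squares with Markovian stepsizes, and derive it from Kesten's theorem on random matrix recursions. We give a short direct proof for every dimension and batch-size. We start from the exponent at which the moments of the stationary law become infinite, and show that the Mellin transform has a pole there. The leading coefficient of this pole supplies both the positive eigenfunction and the tail constant. No renewal theorem, spectral gap or separate proof of positivity is needed. The existence and uniqueness of the tail-index, which the original theorem assumes, follow from the argument.

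## 1 Introduction

Linear regression asks for a minimizer of the risk
$$\min_{x\in\mathbb R^d}\ \tfrac12\,\mathbb E\,(a^Tx-y)^2,$$
where $(a,y)\in\mathbb R^d\times\mathbb R$ is a random data point. Given a stream of samples $(a_i,y_i)$, SGD with batch-size $b$ and stepsizes $\eta_k$ computes
$$x_k=x_{k-1}-\frac{\eta_k}{b}\sum_{i\in\Omega_k}a_i\,(a_i^Tx_{k-1}-y_i),\qquad \Omega_k=\{b(k-1)+1,\dots,bk\}.\tag{1}$$

The noise in (1) is multiplicative. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) identified this as a source of heavy tails when the stepsize is constant. Gürbüzbalaban et al. (2023) let the stepsize follow a finite Markov chain, which includes cyclic schedules. Their main theorem (Theorem 2 of that paper) says that every one-dimensional projection of the stationary law has an exact power-law tail. Their comparisons between schedules rest on it.

They prove the theorem by cutting the trajectory at regeneration times and citing the theorem of Kesten (1973), in the form given by Alsmeyer and Mentemeier (2012) and Buraczewski et al. (2016, Thm. 4.4.15). The difficulty lies inside this citation. The proofs of the multivariate theorem that we know first develop the spectral theory of a transfer operator, then prove that a limit exists, and then prove that the limit is not zero.

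**Contributions.** We prove the theorem directly (Thm. 1), by reversing this order. We define $\alpha$ as the exponent at which the stationary moments become infinite. Landau's lemma forces the Mellin transform to have a pole at $\alpha$. The leading coefficient of this pole is nonzero by definition and nonnegative as a limit of rescaled moments. By stationarity it is an eigenfunction of the one-step operator. Hölder's inequality then shows that the pole is simple, and a maximum principle excludes other poles on the same vertical line. Ikehara's theorem turns the residue into the tail constant.

The three classical facts from complex analysis that we use are proved in Appendix C. From the theory of random matrices we use only the existence of the Lyapunov exponent, on which the statement of the theorem already relies. Sec. 2 credits the earlier uses of these tools, and Sec. 4 compares the proofs.

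## 2 Technical Background and Literature Review

**SGD for least squares.** Write (1) as
$$x_k=M_kx_{k-1}+q_k,\qquad M_k=I-\frac{\eta_k}{b}H_k,\quad H_k=\sum_{i\in\Omega_k}a_ia_i^T,\quad q_k=\frac{\eta_k}{b}\sum_{i\in\Omega_k}a_iy_i.\tag{2}$$
The pairs $(a_i,y_i)$, $i\in\mathbb Z$, are i.i.d., and $y_i$ may depend on $a_i$. We use the assumptions of Gürbüzbalaban et al. (2023):

- **(A1)** The vector $a_i$ has moments of all orders and a continuous density $\varphi$ with support $\mathbb R^d$.
- **(A2)** The label $y_i$ has moments of all orders and a continuous density with support $\mathbb R$.

We also make explicit a non-degeneracy condition that is implicit there:

- **(ND)** There is no $x_*\in\mathbb R^d$ such that $y_i=a_i^Tx_*$ almost surely.

This condition follows from (A2) if $y_i$ is independent of $a_i$, and it holds whenever the pair has a joint density. It is necessary for the theorem: if it fails, the stationary solution is the constant $x_*$. From (A2) we use only the moments.

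**Renewal proofs of power-law tails.** Kesten (1973) introduced the approach through Markov renewal theory. Goldie (1991) simplified the scalar case by comparing the stationary variable $X$ with $MX$, and we borrow this comparison. Alsmeyer and Mentemeier (2012) shortened the proof for invertible matrices using Harris recurrence. Guivarc'h and Le Page (2016) treated strongly irreducible and proximal matrices. Damek and Mentemeier (2024) applied the latter result to constant-stepsize SGD, after noting that the symmetric matrix $M_k$ has no density on the space of all matrices when $d>1$. For scalar recursions with Markovian coefficients, see Roitershtein (2007) and Alsmeyer and Behme (2026).

**Analytic proofs of power-law tails.** Mellin transforms appear in the scalar work of de Calan et al. (1985). Guivarc'h (2006, §7.2) proves positivity of the scalar tail constant by combining Landau's lemma with $L^s$ estimates as $s\to\infty$. Our Lem. 2 is a symmetrized form of the latter idea. The work closest to ours is Appendix A of Guivarc'h and Le Page (2016, arXiv version). It uses Landau's lemma and Ikehara's theorem for compactly supported coefficients with a matrix density, building on the spectral gap theory of that paper. Beare and Toda (2022) obtain Pareto tails from poles for Markov multiplicative processes with resets.

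The passage from a pole to a tail is therefore not new. Our contribution is to use the pole to construct the exponent and the eigenfunction, which removes the preliminary spectral theory.

**Notation.** We write $\|\cdot\|$ for Euclidean, supremum and operator norms, and $\mathbb S^{d-1}$ for the unit sphere. For $\operatorname{Re}z>0$, we set $t_+^z=t^z$ if $t>0$ and $t_+^z=0$ otherwise. The constant $C$ may change from line to line.

## 3 Main Results

**SGD with Markovian stepsizes.** Let $(\xi_k)_{k\in\mathbb Z}$ be a stationary irreducible Markov chain on a finite set $\mathcal E$, independent of the data. It may be periodic. The stepsize is $\eta_k=c(\xi_k)$, where $c:\mathcal E\to(0,\infty)$. Put
$$\mathbb P_j=\mathbb P(\,\cdot\mid\xi_0=j),\qquad \hat p_{jl}=\mathbb P_j(\xi_{-1}=l).$$
The reversed transition matrix $(\hat p_{jl})$ is also irreducible.

Regeneration can mean a return to the initial state or to the initial stepsize. To cover both, let $\zeta$ denote either of the sequences $\xi$ and $\eta$. Define $r_0=0$ and
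$$r_k=\inf\{n>r_{k-1}:\zeta_n=\zeta_0\},\qquad \Pi_k^{(r)}=M_{r_k}M_{r_k-1}\cdots M_1,$$
$$\rho^{(r)}=\lim_{k\to\infty}\frac1k\log\|\Pi_k^{(r)}\|,\qquad h^{(r)}(s)=\limsup_{k\to\infty}\big(\mathbb E\|\Pi_k^{(r)}\|^s\big)^{1/k}.$$
These are the quantities of Gürbüzbalaban et al. (2023), with an upper limit in place of their limit in $h^{(r)}$. The next result contains their Theorem 2, in which (ii) is a hypothesis.

**Theorem 1.** *Assume (A1), (A2), (ND) and $\rho^{(r)}<0$. Then:*

*(i) The recursion (2) has a stationary solution $(X_k)$, unique in law. For any $x_0$, both $x_k$ and $x_{r_k}$ converge in distribution to $x_\infty:=X_0$.*

*(ii) The equation $h^{(r)}(s)=1$ has exactly one positive solution $\alpha$.*

*(iii) There is a continuous function $e_\alpha:\mathbb S^{d-1}\to(0,\infty)$ such that*
$$\lim_{t\to\infty}t^\alpha\,\mathbb P(u^Tx_\infty>t)=e_\alpha(u)\qquad\text{for every }u\in\mathbb S^{d-1}.$$

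*If $\zeta=\xi$, then (ii), (iii) and the convergence of $x_{r_k}$ also hold under each $\mathbb P_j$, with the same $\alpha$.*

**Proof.** *Step 1: the stationary solution.* Let $B_0=I$ and $B_n=M_0M_{-1}\cdots M_{1-n}$. By Lem. 1, $M_n\cdots M_1\to0$ almost surely, and there are $s_0,\lambda\in(0,1)$ with
$$\max_j\mathbb E_j\|B_n\|^{s_0}\le C\lambda^n.\tag{3}$$
The batch $\Omega_{-n}$ is independent of $B_n$, so $\mathbb E\|B_nq_{-n}\|^{s_0}\le C\lambda^n$. Hence the usual series (Brandt, 1986)
$$X_k=\sum_{n\ge0}M_k\cdots M_{k-n+1}\,q_{k-n}$$
converges almost surely and has a finite moment of order $s_0$. It is a stationary solution of (2). Every solution satisfies $x_k-X_k=M_k\cdots M_1(x_0-X_0)\to0$ almost surely. This gives uniqueness and the convergence of $x_k$.

Let $\sigma_k$ be the $k$-th integer $n\ge1$ with $\zeta_{-n}=\zeta_0$. Shifting time by $n$ carries the event $\{r_k=n\}$ to $\{\sigma_k=n\}$. Summing over $n$ gives
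$$\big(\zeta_0,\ X_{r_k},\ \Pi_k^{(r)}\big)\overset{d}{=}\big(\zeta_0,\ X_0,\ B_{\sigma_k}\big).\tag{4}$$
So $x_{r_k}$ converges in distribution to $X_0$ as well, and does so under each $\mathbb P_j$ if $\zeta=\xi$. This proves (i).

We now *define*
$$\alpha:=\sup\{s>0:\ \mathbb E\|X_0\|^s<\infty\}.$$
Then $\alpha\ge s_0$, and $\alpha<\infty$ by Lem. 2.

*Step 2: the Mellin transform is meromorphic.* Let $\mathcal C$ be the space of continuous complex functions on $\mathcal E\times\mathbb S^{d-1}$. For $f\in\mathcal C$ and $\operatorname{Re}z>0$, set $f^{[z]}(j,v)=\|v\|^zf(j,v/\|v\|)$ for $v\neq0$, and $f^{[z]}(j,0)=0$. Define
$$T_zf(j,u)=\mathbb E_j\,f^{[z]}(\xi_{-1},M_0u),\qquad \Phi_z(j,u)=\mathbb E_j\,(u^TX_0)_+^z,$$
the latter for $0<\operatorname{Re}z<\alpha$.

Given $\xi_0$, $H_0$ and $\xi_{-1}=l$, the vector $X_{-1}$ has the law of $X_0$ under $\mathbb P_l$. Since $M_0$ is symmetric, it follows that $T_z\Phi_z(j,u)=\mathbb E_j(u^TM_0X_{-1})_+^z$. Therefore
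$$(I-T_z)\Phi_z=g_z,\qquad g_z(j,u):=\mathbb E_j\big[(u^TM_0X_{-1}+u^Tq_0)_+^z-(u^TM_0X_{-1})_+^z\big].\tag{5}$$
Taking the difference gains one moment: by Lem. 4, $g_z$ is holomorphic on the wider strip $0<\operatorname{Re}z<\alpha+1$. By the same lemma, $T_z$ is a holomorphic family of compact operators on $\mathcal C$.

The sequence $V_n=(\xi_{-n},B_n^Tu)$ is a Markov chain, and $T_z^nf(j,u)=\mathbb E_jf^{[z]}(V_n)$. For real $s>0$ this gives
$$\|T_s^n\|=\max_{j,u}\mathbb E_j\|B_n^Tu\|^s.\tag{6}$$
By (3), $I-T_{s_0}$ is invertible. The analytic Fredholm theorem (Lem. 5) shows that $\Phi_z=(I-T_z)^{-1}g_z$ extends meromorphically to the wider strip. Since $g_z$ has no poles, comparing Laurent coefficients in (5) gives:
$$\text{if $\Phi$ has a pole at $z$ with leading coefficient $f$, then } T_zf=f.\tag{7}$$

*Step 3: there is a pole at $\alpha$, with a positive coefficient.* Consider the variables $(u^TX_0)_+$ under $\mathbb P_j$, where $j\in\mathcal E$ and $\pm u$ is a coordinate vector. There are finitely many, so for one of them the supremum of the orders of finite moments is exactly $\alpha$. By Landau's lemma (Lem. 6), $\Phi$ has a pole at $\alpha$, of some order $\nu\ge1$. Put
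$$\psi=\lim_{s\uparrow\alpha}(\alpha-s)^\nu\,\Phi_s\in\mathcal C.$$
Then $\psi\ge0$ and $\psi\not\equiv0$, and $T_\alpha\psi=\psi$ by (7).

By Lem. 3, the support of $M_0u$ under $\mathbb P_j$ contains the unit ball. So if $\psi(j,u)=0$, the equation $T_\alpha\psi=\psi$ forces $\psi(l,\cdot)\equiv0$ whenever $\hat p_{jl}>0$. Irreducibility would then give $\psi\equiv0$. Hence $\psi>0$ everywhere.

*Step 4: the pole is simple.* Since $I-T_\alpha$ is not invertible, $s_0<\alpha$. From $T_\alpha^n\psi=\psi$ we get $\|T_\alpha^n\|\le\max\psi/\min\psi$. For $s=\theta s_0+(1-\theta)\alpha$ with $0<\theta<1$, Hölder's inequality in (6) yields
$$\|T_s^n\|\le\|T_{s_0}^n\|^\theta\,\|T_\alpha^n\|^{1-\theta}\le C\lambda^{\theta n}.$$
Thus $\|\Phi_s\|\le C\|g_s\|/(1-\lambda^\theta)=O\big(1/(\alpha-s)\big)$ as $s\uparrow\alpha$, and $\nu=1$.

*Step 5: there is no other pole on $\operatorname{Re}z=\alpha$.* Suppose that $z=\alpha+\mathrm i\tau$ is a pole, with $\tau\ne0$. By (7), $T_zf=f$ for some $f\not\equiv0$. Multiply $f$ by a complex constant so that $|f|\le\psi$ everywhere and $f(j,u)=\psi(j,u)$ at some point. Then
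$$\mathbb E_j\big[(\psi^{[\alpha]}-\operatorname{Re}f^{[z]})(\xi_{-1},M_0u)\big]=0.$$
The function $\psi^{[\alpha]}-\operatorname{Re}f^{[z]}$ is continuous and nonnegative. It therefore vanishes at $(l,v)$ whenever $\hat p_{jl}>0$ and $\|v\|\le1$. Taking $v=tu$ gives
$$\operatorname{Re}\big(t^{\mathrm i\tau}f(l,u)\big)=\psi(l,u)>0\qquad(0<t\le1).$$
The left side has opposite signs at $t=1$ and $t=e^{-\pi/|\tau|}$, which is a contradiction.

So $\Phi_z-\psi/(\alpha-z)$ extends continuously to the line $\operatorname{Re}z=\alpha$. Ikehara's theorem (Lem. 7) gives
$$\lim_{t\to\infty}t^\alpha\,\mathbb P_j(u^TX_0>t)=\frac{\psi(j,u)}{\alpha}.$$
Averaging over $j$ proves (iii), with $e_\alpha(u)=\mathbb E\,\psi(\xi_0,u)/\alpha$.

*Step 6: $\alpha$ is the root of $h^{(r)}=1$.* The function $\Psi=\psi^{[\alpha]}$ is positive and harmonic for the chain $V_n$ on $\mathcal E\times(\mathbb R^d\setminus\{0\})$. Start the chain at $(j,u)$. Let $\widetilde{\mathbb P}$ be the law of the chain with density $\Psi(V_n)/\Psi(V_0)$ relative to $\mathbb P_j$ on the first $n$ steps, for every $n$.

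Under $\widetilde{\mathbb P}$, from the state $(l,v)$, the first coordinate moves to $l'$ with probability
$$\hat p_{ll'}\,\frac{\mathbb E_l\Psi(l',M_0v)}{\Psi(l,v)}\ \ge\ \varepsilon\,\hat p_{ll'}.$$
Here $\varepsilon>0$ is a constant, because the ratio is positive, continuous and invariant under positive scaling of $v$. By irreducibility, the first coordinate visits $j$ within the next $|\mathcal E|$ steps with probability bounded below. It therefore visits $j$ infinitely often, and
$$\mathbb E_j\Psi(V_{\sigma_k})=\sum_n\mathbb E_j[\Psi(V_n);\sigma_k=n]=\psi(j,u)\,\widetilde{\mathbb P}(\sigma_k<\infty)=\psi(j,u).$$

Now $\Psi(l,v)$ is comparable to $\|v\|^\alpha$, and $\|B\|^\alpha$ is comparable to the sum of $\|B^Tu\|^\alpha$ over the coordinate vectors $u$. Hence
$$C^{-1}\le\mathbb E_j\|B_{\sigma_k}\|^\alpha\le C\qquad\text{for all }j,k.$$
By (4), $h^{(r)}(\alpha)=1$, and the upper limit defining it is a limit.

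Finally, $\sigma_k\ge k$, so (3) gives $\mathbb E_j\|B_{\sigma_k}\|^{s_0}\le C\sum_{n\ge k}\lambda^n$. Thus $h^{(r)}(s_0)<1$. By Hölder's inequality $h^{(r)}$ is log-convex, and $h^{(r)}(0)=1$. So $h^{(r)}<1$ on $(0,\alpha)$ and $h^{(r)}>1$ on $(\alpha,\infty)$, which proves (ii). When $\zeta=\xi$, we may condition (4) on $\xi_0=j$ and get the same conclusions under $\mathbb P_j$. $\square$

**Remark 1.** Irreducibility is no restriction. A stationary finite chain is a finite mixture of irreducible ones, and if $\rho^{(r)}<0$ almost surely, Theorem 1 applies to each of them. The function $h^{(r)}$ of the mixture is the maximum of the functions of the components, so its root is the smallest of their roots. Components with a larger root contribute zero to the limit in (iii).

**SGD with cyclic stepsizes.** Let $\eta_k>0$ be deterministic with period $m$. The case $m=1$ is a constant stepsize. Define $\rho^{(m)}$ and $h^{(m)}$ as above, with $r_k=km$.

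**Corollary 1.** *Assume (A1), (A2), (ND) and $\rho^{(m)}<0$. Then $h^{(m)}(s)=1$ has a unique positive solution $\alpha$. The iterates $x_{km}$ converge in distribution to a limit that does not depend on $x_0$ and has the tails described in Theorem 1(iii).*

**Proof.** Take $\mathcal E=\mathbb Z/m\mathbb Z$, $\xi_{k+1}=\xi_k+1$ and $\zeta=\xi$. By the proof of Lem. 1, $\rho^{(r)}$ does not depend on the starting phase. Apply Theorem 1 under $\mathbb P_0$. $\square$

**Remark 2.** With a fixed starting phase, the restriction to whole cycles is needed. Take $d=b=1$, independent standard Gaussian $a_i$ and $y_i$, and two distinct alternating stepsizes in $(0,2/3)$. The two phases have finite stationary variances. If these were equal, they would equal $\eta/(2-3\eta)$ for both stepsizes $\eta$, which is impossible.

## 4 Comparisons of Proofs

We compare complete arguments, including the tail theorems they cite. The middle column refers to Alsmeyer and Mentemeier (2012) and to Guivarc'h and Le Page (2016).

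| Task | Earlier proofs | This proof |
|---|---|---|
| Exponent and positive eigenfunction | Spectral theory of the transfer operator | Location and leading coefficient of a pole |
| Positive drift, or simplicity of the pole | Analysis of the tilted walk or the leading eigenvalue | Hölder's inequality |
| Exclusion of oscillations | A matrix density, or the structure of proximal semigroups | Two points on a ray |
| Existence of the limit | A Markov renewal theorem, or a spectral gap and Ikehara's theorem | Compactness and Ikehara's theorem |
| Positivity of the limit | A further argument | The limit is the eigenfunction |

The direct proof also avoids checking the hypotheses of a general theorem. Both earlier theorems need moment bounds for the coefficients of a regeneration block, whose length is random. The theorem of Guivarc'h and Le Page also needs a moment condition on the inverse matrix. Damek and Mentemeier (2024) verify that condition for constant stepsizes under a decay assumption on the density.

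The hypotheses can even fail. Condition (A7) of Alsmeyer and Mentemeier (2012) asks that some positive moment of the smallest singular value be at least one. For a cycle with $mb<d$, the block matrix fixes every vector orthogonal to its $mb$ data vectors. Its smallest singular value is then at most one, and is less than one with positive probability, so (A7) does not hold. Theorem 1 covers this case.

Our argument uses the density in (A1) to obtain compactness. It does not replace the theory of Guivarc'h and Le Page for singular data distributions, which lie outside the theorem considered here.

## 5 Conclusion

We proved the power-law theorem for SGD with Markovian stepsizes from the single identity (5). Once $\alpha$ is defined through the moments of the stationary law, the pole at $\alpha$ provides the eigenfunction, the tail constant and its positivity together. Regeneration times play no role in the tail asymptotics. They are needed only to identify $\alpha$ with the exponent in the original statement.

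## A Technical Lemmas

The assumptions and notation are those of Theorem 1 and its proof.

**Lemma 1.** *We have $M_n\cdots M_1\to0$ almost surely, and (3) holds for some $s_0,\lambda\in(0,1)$.*

**Lemma 2.** *There is an $s<\infty$ with $\mathbb E\|X_0\|^s=\infty$.*

**Lemma 3.** *For $u\in\mathbb S^{d-1}$, the vector $M_0u$ has a density $\kappa_{j,u}$ under $\mathbb P_j$, with support $\{v:u^Tv\le1\}$. The map $u\mapsto\kappa_{j,u}$ is continuous into $L^1(\mathbb R^d)$.*

**Lemma 4.** *The operators $T_z$ are compact on $\mathcal C$ and depend holomorphically on $z$ for $\operatorname{Re}z>0$. The $\mathcal C$-valued functions $\Phi_z$ and $g_z$ are holomorphic for $0<\operatorname{Re}z<\alpha$ and $0<\operatorname{Re}z<\alpha+1$, respectively.*

## B Technical Proofs

Throughout, let
$$D_k=1+(\max c)\sum_{i\in\Omega_k}\big(\|a_i\|^2+\|a_i\|\,|y_i|\big).$$
These variables are i.i.d., are independent of $\xi$, and have moments of all orders. They bound both $\|M_k\|$ and $\|q_k\|$.

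### Proof of Lemma 1

We use the theorem of Furstenberg and Kesten (1960). If $(A_k)$ is a stationary ergodic sequence of matrices with $\mathbb E\log^+\|A_1\|<\infty$, then almost surely
$$n^{-1}\log\|A_n\cdots A_1\|\ \to\ \lim_n n^{-1}\mathbb E\log\|A_n\cdots A_1\|\in[-\infty,\infty).$$
The sequence $(M_k)$ is ergodic, because it is a function of an ergodic chain and an independent i.i.d. sequence. Apply the theorem to $(M_k)$ and to its time reversal. Since $B_n\overset d=M_n\cdots M_1$, both $n^{-1}\log\|M_n\cdots M_1\|$ and $n^{-1}\log\|B_n\|$ tend to the same constant $\rho$. The ratio $r_k/k$ has a finite positive limit, and $\rho^{(r)}=\rho\lim_k r_k/k$. Thus $\rho<0$, which gives the first claim.

The variables $n^{-1}\log\|B_n\|$ are bounded above by the uniformly integrable averages $n^{-1}\sum_{k=0}^{n-1}\log D_{-k}$. By Fatou's lemma, there is an $N$ with $\mathbb E_j\log\|B_N\|<0$ for all $j$. Since $(t^s-1)/s\downarrow\log t$ as $s\downarrow0$, we have $\max_j\mathbb E_j\|B_N\|^{s_0}<1$ for some $s_0\in(0,1)$. By the Markov property, $\max_j\mathbb E_j\|B_n\|^{s_0}$ is submultiplicative in $n$. This proves (3). $\square$

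### Proof of Lemma 2

Suppose that all moments of $X_0$ are finite. Let $G(x)=\sum_{i\in\Omega_1}a_i(a_i^Tx-y_i)$. This random map is independent of $X_0$, and $X_1-X_0=-(\eta_1/b)\,G(X_0)$. Let $X'$ be a copy of $X_0$ that is independent of everything else. For $s\ge1$, put
$$\Delta_s=\|X_0-X'\|_{L^s}=\|X_1-X'\|_{L^s},\qquad \mu_s=\inf_{u\in\mathbb S^{d-1}}\|H_1u\|_{L^s}.$$
We have $H_1(X_0-X')=G(X_0)-G(X')$ and $G(X')\overset d=G(X_0)$. Hence
$$\mu_s\Delta_s\le2\|G(X_0)\|_{L^s}\le\frac{2b}{\min c}\,\|X_1-X_0\|_{L^s}\le\frac{4b}{\min c}\,\Delta_s.$$

Next, $\|H_1u\|\ge u^TH_1u\ge(a_1^Tu)^2$. For each $R>0$, the function $u\mapsto\mathbb P((a_1^Tu)^2>R)$ is positive and lower semicontinuous on the sphere, so it is bounded away from zero. Thus $\liminf_{s\to\infty}\mu_s\ge R$ for every $R$.

It follows that $\Delta_s=0$ for large $s$. Then $X_0$ and $X_1$ equal the same constant $x_*$, and $G(x_*)=0$ almost surely. The i.i.d. summands of $G(x_*)$ have zero mean and zero variance, so $a_1(a_1^Tx_*-y_1)=0$ almost surely. As $a_1\ne0$ almost surely, this contradicts (ND). $\square$

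### Proof of Lemma 3

The map $a\mapsto(u^Ta)a$ sends each half-space $\{\pm u^Ta>0\}$ diffeomorphically onto $\{u^Tw>0\}$. Its inverses are $w\mapsto\pm w/\sqrt{u^Tw}$, and its Jacobian determinant is $2(u^Ta)^d$. So $a_ia_i^Tu$ has the density
$$\frac{\varphi\big(w/\sqrt{u^Tw}\big)+\varphi\big(-w/\sqrt{u^Tw}\big)}{2\,(u^Tw)^{d/2}}\ \mathbf 1\{u^Tw>0\}.$$
By (A1), its support is $\{u^Tw\ge0\}$. If $u_n\to u$, the densities converge at every $w$ with $u^Tw\ne0$, and hence in $L^1$ by Scheffé's lemma.

Taking the $b$-fold convolution preserves both the support and the $L^1$-continuity, so $H_0u$ has these properties too. Finally, $M_0u=u-(c(j)/b)H_0u$ under $\mathbb P_j$, and translation is continuous in $L^1$. $\square$

### Proof of Lemma 4

Write $s=\operatorname{Re}z$. We have $\|T_z\|\le\mathbb ED_0^s$ and
$$T_zf(j,u)=\sum_l\hat p_{jl}\int f^{[z]}(l,v)\,\kappa_{j,u}(v)\,dv.$$
For $\|f\|\le1$, the Cauchy–Schwarz inequality gives
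$$|T_zf(j,u)-T_zf(j,u')|\le\big(2\,\mathbb ED_0^{2s}\big)^{1/2}\,\|\kappa_{j,u}-\kappa_{j,u'}\|_{L^1}^{1/2}.$$
By Lem. 3 and the Arzelà–Ascoli theorem, $T_z$ is a compact operator on $\mathcal C$.

For real $v$ and $w$ we have
$$|(v+w)_+^z-v_+^z|\le C_z\,(1+|w|)^s\,(1+|v|)^{\max(s-1,0)},$$
with $C_z$ locally bounded in $z$. Indeed, if $|v|\le2|w|$, the left side is at most $2(3|w|)^s$. Otherwise, integrating the derivative bounds it by $|z||w|^s$ when $s\le1$, and by $|z||w|(2|v|)^{s-1}$ when $s>1$.

The integrand of $g_z$ is therefore bounded by a locally bounded multiple of
$$D_0^{2s}\,(1+\|X_{-1}\|)^{\max(s-1,0)}.$$
The two factors are independent under $\mathbb P_j$, so the product is integrable when $s<\alpha+1$. The integrand of $\Phi_z$ is bounded by $\|X_0\|^s$, which is integrable when $s<\alpha$.

By dominated convergence and Morera's theorem, $\Phi_z(j,u)$, $g_z(j,u)$ and $T_zf(j,u)$ are continuous in $u$ and holomorphic in $z$ on the stated domains. They are locally bounded in $z$, uniformly in $(j,u)$ and $\|f\|\le1$. By Cauchy's estimates, their local Taylor series converge uniformly in these parameters. This gives holomorphy in norm. $\square$

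## C Supporting Lemmas

The following results and their proofs are classical. See Steinberg (1968) for the first and Widder (1941) for the other two. We include them in the forms used above.

**Lemma 5 (analytic Fredholm theorem).** *Let $T_z$ be a holomorphic family of compact operators on $\mathcal C$, indexed by a connected open set $U\subset\mathbb C$. If $I-T_z$ is invertible at one point of $U$, then $(I-T_z)^{-1}$ is meromorphic on $U$.*

**Lemma 6 (Landau).** *Let $Y\ge0$ be a random variable with $\alpha=\sup\{s>0:\mathbb EY^s<\infty\}\in(0,\infty)$. Then $\mathbb EY^z$ has no holomorphic extension to a neighborhood of $\alpha$.*

**Lemma 7 (Wiener–Ikehara).** *Let $Y\ge0$ satisfy $\mathbb EY^s<\infty$ for $0<s<\alpha$, and let $L\ge0$. If $\mathbb EY^z-\alpha L/(\alpha-z)$ extends continuously to $0<\operatorname{Re}z\le\alpha$, then $t^\alpha\,\mathbb P(Y>t)\to L$ as $t\to\infty$.*

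### Proof of Lemma 5

Using fine partitions of unity, a compact operator on $\mathcal C$ can be approximated in norm by finite-rank operators. So on a small disc around any point of $U$ we may write $T_z=F+S_z$, where $\|S_z\|<1$ and $F$ is a fixed operator with finite-dimensional range $W$. Then
$$I-T_z=(I-F_z)(I-S_z),\qquad F_z=F(I-S_z)^{-1}.$$
Let $A_z:W\to W$ be the restriction of $I-F_z$. If $\det A_z=0$, then $I-F_z$ is not injective. Otherwise it has the inverse $I+A_z^{-1}F_z$.

By Cramer's rule, either $I-T_z$ is nowhere invertible on the disc, or its inverse is meromorphic there. These alternatives split $U$ into two disjoint open sets. The second is nonempty, so it is all of $U$. $\square$

### Proof of Lemma 6

The function $\mathbb E[Y^z;Y<1]$ is holomorphic for $\operatorname{Re}z>0$, and $\mathbb E[Y^z;Y\ge1]$ is holomorphic for $\operatorname{Re}z<\alpha$. If their sum extended to a neighborhood of $\alpha$, the second function would be holomorphic on a disc centered at $0$ of radius greater than $\alpha$. Its Taylor series at $0$ would then converge at some $s>\alpha$. By Tonelli's theorem, the sum of this series is
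$$\sum_{n\ge0}\frac{s^n}{n!}\,\mathbb E[(\log Y)^n;Y\ge1]=\mathbb E[Y^s;Y\ge1].$$
Its finiteness contradicts the definition of $\alpha$. $\square$

### Proof of Lemma 7

Let $F(x)=e^{\alpha x}\,\mathbb P(Y>e^x)$. For $0<\operatorname{Re}z<\alpha$,
$$R(z):=\int_{\mathbb R}e^{(z-\alpha)y}\big(F(y)-L\mathbf 1_{y>0}\big)\,dy=\frac{\mathbb EY^z}{z}-\frac{L}{\alpha-z}.$$
By assumption, $R$ extends continuously to $\operatorname{Re}z=\alpha$. Let $K_A(x)=(1-\cos Ax)/(\pi Ax^2)$ be the Fejér kernel. It is a probability density with Fourier transform $(1-|\tau|/A)_+$. For $0<\varepsilon<\alpha$, Fubini's theorem gives
$$\int K_A(x-y)\,e^{-\varepsilon y}\big(F(y)-L\mathbf 1_{y>0}\big)\,dy=\frac1{2\pi}\int_{-A}^A\Big(1-\frac{|\tau|}{A}\Big)e^{-\mathrm i\tau x}R(\alpha-\varepsilon+\mathrm i\tau)\,d\tau.$$
Let $\varepsilon\downarrow0$. On the left, use monotone convergence for each of the two terms on $y>0$, and the bound $F(y)\le e^{\alpha y}$ on $y<0$. On the right, the integrand converges uniformly. The Riemann–Lebesgue lemma then shows that $(K_A*F)(x)\to L$ as $x\to\infty$.

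Fix $\delta>0$ and put $\omega=\int_{|y|>\delta}K_A(y)\,dy$. Since $e^{-\alpha x}F(x)$ is nonincreasing,
$$(1-\omega)\,e^{-2\alpha\delta}F(x)\le(K_A*F)(x-\delta),\qquad (K_A*F)(x+\delta)\le e^{2\alpha\delta}F(x)+\omega\sup F.$$
The first inequality, together with $F(x)\le e^{\alpha x}$, shows that $F$ is bounded. Now let $x\to\infty$, then $A\to\infty$ so that $\omega\to0$, and finally $\delta\to0$. The two inequalities give $F(x)\to L$. $\square$
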